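# Short Proofs of an Invariance Principle for Switched Systems and of Its Application in Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Tan, Su, and Mareels proved an invariance principle for switched nonlinear time-varying (NLTV) systems with finitely many modes and almost uniformly bounded vector fields. It states that a weakly observable closed set is uniformly globally attractive, provided that the solutions are uniformly globally ultimately bounded and satisfy an output convergence condition. This paper gives a shorter, self-contained proof under the same hypotheses. The proof keeps the Arzelà–Ascoli step of the original, which is its only extraction of a subsequence. The consensus theorem of the same authors, for unicycles over undirected graphs satisfying a generalized uniform joint connectivity condition, is then proved by a different method. One linear estimate, used twice, replaces the invariance principle and gives exponential convergence.

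**Index Terms:** Invariance principle, switched systems, weak observability, persistent excitation, consensus.

## I. Introduction

The invariance principle of LaSalle [1] and its integral form [2] locate the limit set of a bounded solution from the knowledge that some output dies out. For time-varying systems, limits of time translates take the place of invariant sets [3]. For switched systems, early extensions such as [4] restrict the switching rate. Such restrictions were later avoided by means of output persistent excitation [5] and weak detectability [6]–[8], in results that assume uniform Lyapunov stability.

Lee, Tan, Su, and Mareels [9, Theorem 1] removed the stability assumption and allowed the attracting set to be unbounded. Their proof negates uniform attractivity and builds sequences of solutions and times. It extracts one subsequence, by [8, Lemma A1], to make the outputs converge almost everywhere, and a further one to make the states converge.

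They apply the principle to consensus of nonholonomic robots [9, Theorem 2]. That proof uses a body-frame transformation, three technical lemmas, a reduction theorem from [8], and a five-step verification. Numbering and comparisons in this paper refer to the arXiv version of [9]. The journal version treats the robots through an extension of the principle to cascades.

The contributions of this paper are:

1. Theorem 1 of [9] is proved at full strength without quoting any result on stability or observability. Windows with summable output energies make the outputs converge almost everywhere along the whole sequence, so the first extraction and its lemma are not needed. The remaining limit argument involves weak observability alone.
2. Corollaries 1 and 2 of [9] follow in a few lines each, without verifying the general output convergence condition.
3. Theorem 2 of [9] is proved for the same controller and graphs, with no limiting solutions and no compactness argument. The conclusion is strengthened to exponential convergence.

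The first item shortens the compactness argument of [9], whereas the third replaces the method.

The tools are classical. Summable errors are the standard device in the proof of the Riesz–Fischer theorem. Lemma 1 is an analogue, for a closed set, of the fact that weak detectability implies output persistent excitation; see [6] and [7, Section II]. The unperturbed part of Lemma 2 goes back to [10], [11]; see [12] for decay rates and [13] for time-varying consensus. The description of unicycles by rank-one projections appears in [14], and integrable perturbations are a standard tool for cascades [15].

Section II contains the definitions, Section III the invariance principle, and Section IV the consensus problem. Section V concludes. The proofs for Section III and the proof of Lemma 2 are in the Appendix.

**Notations**

1. $\mathbb N=\{1,2,\dots\}$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|u\|_\Omega=\inf_{v\in\Omega}\|u-v\|$.
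2. $1_N$ is the vector of ones, $L_0=I_N-1_N1_N^{\mathsf T}/N$, and $\otimes$ is the Kronecker product.
3. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.
4. $\mathrm{CB}(X)$ consists of the Carathéodory functions $g$ on $\mathbb R_{\ge0}\times X$ that are *almost uniformly bounded*. This means that there is a null set $Z$ such that, for each $r>0$, $g$ is bounded on $\{(t,u):t\notin Z,\ \|u\|\le r\}$.

## II. Preliminaries

The setting is that of [9].

### A. Switched NLTV Systems and Stability Concepts

Consider

$$\dot x=f(t,x,\lambda),\qquad y=h(t,x,\lambda),\tag{1}$$

where $t\ge0$ and $x\in\mathbb R^d$. The switching signal $\lambda$ takes values in a finite set $\Lambda$. It is right-continuous and has finitely many jumps on bounded intervals. For $\zeta\in\Lambda$, the maps $f_\zeta=f(\cdot,\cdot,\zeta)$ and $h_\zeta=h(\cdot,\cdot,\zeta)$ are Carathéodory functions on $\mathbb R_{\ge0}\times\chi_\zeta$, with $\chi_\zeta\subseteq\mathbb R^d$ closed.

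Throughout, $\Omega\subseteq\mathbb R^d$ is closed and $\Phi$ is a set of forward complete solution pairs $(x,\lambda)$. Thus $x$ is locally absolutely continuous on $[\mathrm{Ini}(x),\infty)$, satisfies $x(t)\in\chi_{\lambda(t)}$, and solves (1) almost everywhere. The output of a pair is $y(t)=h(t,x(t),\lambda(t))$.

**Definition 1.** In each item, the constants must work for all $(x,\lambda)\in\Phi$ and all $s\ge\mathrm{Ini}(x)$.

1. The solutions are *uniformly globally ultimately bounded* (UGUB) if each $r>0$ admits $T,M>0$ such that $\|x(s)\|\le r$ implies $\|x\|\le M$ on $[s+T,\infty)$.
2. $\Omega$ is *uniformly globally attractive* (UGA) if all $r,\varepsilon>0$ admit $T>0$ such that $\|x(s)\|\le r$ implies $\|x\|_\Omega<\varepsilon$ on $[s+T,\infty)$.
3. $\Omega$ is *uniformly ultimately Lyapunov stable* (UULS) if all $r,\varepsilon>0$ admit $T,\delta>0$ with the following property. If $s\ge\mathrm{Ini}(x)+T$, $\|x\|\le r$ on $[s,\infty)$, and $\|x(s)\|_\Omega<\delta$, then $\|x\|_\Omega<\varepsilon$ on $[s,\infty)$.

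In [9], the last two properties carry the qualifier "w.r.t. $\Phi$ and the Euclidean norm."

### B. Limiting Zeroing-Output Solutions

**Definition 2** ([8], [9]). A continuous $\bar x:\mathbb R\to\mathbb R^d$ is a *limiting zeroing-output solution* if there are pairs $(x_j,\lambda_j)\in\Phi$, with outputs $y_j$, and times $t_j\ge\mathrm{Ini}(x_j)+2j$ such that

- $x_j(t_j+\cdot)\to\bar x$ uniformly on compact sets, and
- $y_j(t_j+\tau)\to0$ for almost every $\tau\in\mathbb R$.

## III. The Generalized Invariance Principle

### A. Weak Observability and the Main Theorem

**Definition 3.** $\Omega$ is *weakly observable* (WO) if $\bar x(0)\in\Omega$ for each bounded limiting zeroing-output solution $\bar x$.

The next condition is Assumption 2 of [9]. The integrand printed there as $h(\tau,x(t),\lambda(t))$ is read as $y(\tau)$, as it is in the proofs of [9].

**Assumption 1.** For all $\varepsilon,r>0$ there are $T,\delta>0$ and $\alpha:\mathbb N\to\mathbb N$ with the following property. Let $n\in\mathbb N$, $t\ge T$, and $(x,\lambda)\in\Phi$ satisfy

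- $\|x\|\le r$ on $[t+\mathrm{Ini}(x),\infty)$, and
- $\|x(s')\|_\Omega\ge\varepsilon$ at some $s'\ge\alpha(n)+t+\mathrm{Ini}(x)$.

Then some $s\ge2n+t+\mathrm{Ini}(x)$ satisfies $\|x(s)\|_\Omega\ge\delta$ and

$$\int_{s-n}^{s+n}\|y(\tau)\|^2\,d\tau\le\frac1n.\tag{2}$$

**Theorem 1** ([9, Theorem 1]). *Let $f_\zeta\in\mathrm{CB}(\chi_\zeta)$ for all $\zeta\in\Lambda$. If Assumption 1 holds, $\Omega$ is WO, and the solutions are UGUB, then $\Omega$ is UGA.*

Call $s$ an *$(M,n)$-quiet time* of $(x,\lambda)$ if $s\ge\mathrm{Ini}(x)+2n$, $\|x\|\le M$ on $[s-n,s+n]$, and (2) holds. The proof rests on the fact that the state is near $\Omega$ at quiet times.

**Lemma 1.** *Let $f_\zeta\in\mathrm{CB}(\chi_\zeta)$ for all $\zeta\in\Lambda$, and let $\Omega$ be WO. For all $M,\delta>0$ there is $n\in\mathbb N$ such that $\|x(s)\|_\Omega<\delta$ at every $(M,n)$-quiet time $s$ of every $(x,\lambda)\in\Phi$.*

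Lemma 1 and Theorem 1 are proved in Appendix A.

**Remark 1.** The compactness used in the proof is itself a consequence of Theorem 1. To see this, let $\varphi_k:\mathbb R\to[-1,1]$ be $1$-Lipschitz. Define a bounded Lipschitz curve $x=(\xi,\eta)$ on $\mathbb R_{\ge0}$ as follows. Put $\xi(4^k+\tau)=\varphi_k(\tau)$ for $|\tau|\le k$, with $\xi$ constant before the first of these intervals and affine between them. Put $\eta(t)=\max\{0,\,1-\min_k|t-4^k|\}$.

Take one mode, $f(t,u)=\dot x(t)$, $h=0$, $\Omega=\mathbb R\times\{0\}$, and let $\Phi$ consist of this solution. Then UGUB holds, Assumption 1 holds with $\delta=\varepsilon$, $\alpha(n)=2n$, $s=s'$, and UGA fails. By Theorem 1, some translates $x(t_j+\cdot)$ with $t_j\to\infty$ converge uniformly on compact sets to a limit with $\bar\eta(0)>0$. Hence eventually $t_j=4^{k_j}+\sigma_j$ with $|\sigma_j|<1$ and $k_j\to\infty$. Along a subsequence on which $\sigma_j$ converges, $\varphi_{k_j}$ converges uniformly on compact sets. This is the Lipschitz case of the Arzelà–Ascoli theorem.

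### B. Two Special Cases

The following corollaries are derived directly from Lemma 1 in Appendix B.

**Assumption 2.** For some $T_0>0$, $\int_t^{t+T_0}\|y\|^2\,d\tau\to0$ as $t\to\infty$.

**Corollary 1** ([9, Corollary 1]). *Let $f_\zeta\in\mathrm{CB}(\chi_\zeta)$ for all $\zeta$, and let $\Phi=\{(x,\lambda)\}$ with $x$ bounded. If Assumption 2 holds and $\Omega$ is WO, then $\|x(t)\|_\Omega\to0$.*

**Assumption 3.** Each $\eta\in(0,1)$ admits $T,E>0$ such that
$$\int_s^t\|y\|^2\,d\tau\le E+\eta(t-s)$$
whenever $(x,\lambda)\in\Phi$, $\mathrm{Ini}(x)+T\le s\le t$, and $\|x\|\le1/\eta$ on $[s,t]$.

**Corollary 2** ([9, Corollary 2]). *Let $f_\zeta\in\mathrm{CB}(\chi_\zeta)$ for all $\zeta$. If Assumption 3 holds, the solutions are UGUB, and $\Omega$ is WO and UULS, then $\Omega$ is UGA.*

## IV. Application to Consensus of Nonholonomic Mobile Robots

This section does not use Section III.

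### A. Problem Statement

Robot $i\in\{1,\dots,N\}$ has position $z_i\in\mathbb R^2$ and heading $\theta_i\in\mathbb R$. It obeys

$$\dot z_i=v_i\,q(\theta_i),\qquad\dot\theta_i=w_i,\qquad q(\phi)=[\cos\phi,\ \sin\phi]^{\mathsf T}.\tag{3}$$

Each $\zeta$ in the finite set $\Lambda$ labels an undirected graph with weights $a_{ij}(\zeta)=a_{ji}(\zeta)\ge0$, positive exactly on the edges, and Laplacian $\mathcal L(\zeta)$. The generalized uniform joint connectivity condition of [9] is as follows.

**Assumption 4.** There are $T\ge\tau_a>0$ such that, for every admissible $\lambda$ and every $t\ge0$, the graphs that are active for a total time of at least $\tau_a$ in $[t,t+T)$ have a connected union.

The *leaderless consensus problem* requires that all solutions exist and be bounded on $\mathbb R_{\ge0}$, with $z_i-z_j\to0$ and $\theta_i-\theta_j\to0$ for all $i,j$.

### B. The Controller

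Take $T_0>2T$ and a continuous function $c$ on $[0,T_0/2-T)$ whose integral $\gamma$ is not in $\pi\mathbb Z$. Let $p$ be piecewise continuous and $T_0$-periodic, with

$$p(t)=\begin{cases}0,&t\in[0,T)\cup[T_0/2,\,T_0/2+T),\\ c(t-T),&t\in[T,\,T_0/2),\\ -c(t-T-T_0/2),&t\in[T_0/2+T,\,T_0).\end{cases}$$

For any $k_v,k_w>0$, the controller of [9] is

$$\begin{aligned}v_i&=-k_v\sum_j a_{ij}(\lambda(t))\,q(\theta_i)^{\mathsf T}(z_i-z_j),\\ w_i&=p(t)-k_w\sum_j a_{ij}(\lambda(t))(\theta_i-\theta_j).\end{aligned}\tag{4}$$

Stack the positions in $z\in\mathbb R^{2N}$ and the headings in $\theta\in\mathbb R^N$. The consensus errors are $\hat z=(L_0\otimes I_2)z$ and $\hat\theta=L_0\theta$.

**Theorem 2** (strengthening [9, Theorem 2]). *Under Assumption 4, the controller (4) solves the leaderless consensus problem, and the positions converge to a common point. Moreover, there are $C,b,K>0$, independent of the solution and of the admissible $\lambda$, such that for $t\ge s\ge0$,*

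$$\|\hat\theta(t)\|\le Ce^{-b(t-s)}\|\hat\theta(s)\|,\tag{5}$$

$$\|\hat z(t)\|\le Ce^{K\|\hat\theta(s)\|}e^{-b(t-s)}\|\hat z(s)\|.\tag{6}$$

The proof occupies the next two subsections.

### C. The Closed Loop in the Fixed Frame

Write $L(t)=\mathcal L(\lambda(t))$, $\ell=\max_\zeta\|\mathcal L(\zeta)\|$, and

$$P(\phi)=q(\phi)q(\phi)^{\mathsf T}=\frac12I_2+\frac12\begin{bmatrix}\cos2\phi&\sin2\phi\\ \sin2\phi&-\cos2\phi\end{bmatrix}.$$

The last expression shows that $P(\phi)-P(\psi)$ has eigenvalues $\pm\sin(\phi-\psi)$, and that $P(\phi)+P(\psi)$ has eigenvalues $1\pm\cos(\phi-\psi)$. Hence

$$\|P(\phi)-P(\psi)\|\le|\phi-\psi|,\qquad P(\phi)+P(\phi+\gamma)\succeq(1-|\cos\gamma|)I_2.\tag{7}$$

With $D(\theta)=\operatorname{diag}(P(\theta_1),\dots,P(\theta_N))$, the closed loop is

$$\dot\theta=p(t)1_N-k_wL(t)\theta,\qquad\dot z=-k_vD(\theta)(L(t)\otimes I_2)z.\tag{8}$$

The first equation is affine, and the second is linear once $\theta$ is known. All solutions therefore exist on $\mathbb R_{\ge0}$. Since $L_0L=LL_0=L$, the mean heading $\bar\theta=1_N^{\mathsf T}\theta/N$ satisfies $\dot{\bar\theta}=p$.

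### D. Exponential Convergence

The following estimate is proved in Appendix C.

**Lemma 2.** *Let $A(t)$ and $B(t)$, $t\ge0$, be piecewise continuous linear maps of a Euclidean space into itself. Suppose that $A(t)$ is symmetric and that, for some $a,H,\mu>0$ and all $t\ge0$,*
$$aI\succeq A(t)\succeq0,\qquad\int_t^{t+H}A(\tau)\,d\tau\succeq\mu I.$$
*Then there are $C,b>0$, depending only on $a,H,\mu$, such that each solution of $\dot u=(-A+B)u$ satisfies*
$$\|u(t)\|\le C\exp\Big(-b(t-s)+C\int_s^t\|B\|\,d\tau\Big)\|u(s)\|,\qquad t\ge s\ge0.$$

The lemma is applied twice. We use the larger of the two values of $C$ and the smaller of the two values of $b$.

*Step 1: Headings.* A sum of Laplacians whose graphs have a connected union is positive semidefinite with kernel $\mathbb R1_N$. This follows from $u^{\mathsf T}\mathcal Lu=\frac12\sum_{i,j}a_{ij}(u_i-u_j)^2$. Since $\Lambda$ has finitely many subsets, Assumption 4 gives one $\kappa>0$ such that

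$$\int_t^{t+T}L(\tau)\,d\tau\succeq\kappa L_0\tag{9}$$

for all $t\ge0$ and all admissible $\lambda$. Now $\dot{\hat\theta}=-k_wL\hat\theta$. Lemma 2 on the range of $L_0$, with $B=0$, gives (5).

*Step 2: Positions.* Put $\Delta=D(\theta)-I_N\otimes P(\bar\theta)$, so that $\|\Delta\|\le\|\hat\theta\|$ by (7). By (8), $\dot{\hat z}=(-A+B)\hat z$ with

$$A=k_v\,L\otimes P(\bar\theta),\qquad B=-k_v(L_0\otimes I_2)\,\Delta\,(L\otimes I_2).$$

Both maps preserve the range of $L_0\otimes I_2$. The map $A$ is symmetric, with $k_v\ell I\succeq A\succeq0$. By (5),

$$\int_s^\infty\|B\|\,d\tau\le\frac{k_v\ell C}{b}\|\hat\theta(s)\|.$$

Every interval $[t,t+2T_0]$ contains a period $[mT_0,(m+1)T_0]$. In that period $p$ vanishes on two disjoint intervals of length $T$. The mean heading equals $\phi=\bar\theta(0)$ on the first and $\phi+\gamma$ on the second. Therefore (9) and (7) give

$$\int_t^{t+2T_0}A\,d\tau\succeq k_v\kappa\,L_0\otimes\big(P(\phi)+P(\phi+\gamma)\big)\succeq k_v\kappa(1-|\cos\gamma|)\,L_0\otimes I_2.$$

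The last constant does not depend on $\phi$, and it is positive because $\gamma\notin\pi\mathbb Z$. Lemma 2 on the range of $L_0\otimes I_2$ gives (6), with $K=k_v\ell C^2/b$.

*Step 3: Boundedness.* By (8), $\|\dot z\|\le k_v\ell\|\hat z\|$, which is integrable by (6). So $z$ is bounded and converges. The limits of the $z_i$ coincide because $\hat z\to0$. Since $p$ has mean zero, $|\bar\theta(t)-\bar\theta(s)|\le\int_0^{T_0}|p|\,d\tau$. Together with (5), this bounds $\theta=\hat\theta+\bar\theta1_N$. Theorem 2 is proved. $\square$

**Remark 2.** The bounds above are uniform over initial times, admissible switching signals, and bounded sets of initial states. They therefore also give uniform global boundedness and uniform global attractivity of the consensus subspace. These properties carry over to the body-frame coordinates used in [9]. Indeed, if $\bar z$ is the mean position and $R(\phi)$ is rotation by $\phi$, then
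$$\|R(-\theta_i)z_i-R(-\bar\theta)\bar z\|\le\|z_i-\bar z\|+\|\bar z\|\,|\theta_i-\bar\theta|.$$

## V. Conclusion

Under its original hypotheses, the invariance principle of [9] follows from one convergent series and one selection of a subsequence. The consensus theorem of [9] does not need the principle. In the fixed frame, the position error obeys a persistently excited linear gradient equation with an integrable perturbation, and so decays exponentially.

## Appendix

### Proofs of Main Theorem and Corollaries

#### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Suppose that no $n$ works. Then for each $k\in\mathbb N$, some pair $(x_k,\lambda_k)\in\Phi$ has an $(M,2^k)$-quiet time $s_k$ with $\|x_k(s_k)\|_\Omega\ge\delta$. On $[-2^k,2^k]$ put
$$u_k=x_k(s_k+\cdot),\qquad g_k=\|y_k(s_k+\cdot)\|^2,$$
and extend $g_k$ by zero. By monotone convergence and (2),

$$\int_{\mathbb R}\sum_kg_k\,d\tau\le\sum_k2^{-k}=1.$$

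Hence $g_k\to0$ almost everywhere.

The $u_k$ are bounded by $M$. They have a common Lipschitz constant, since $\Lambda$ is finite and $f_\zeta\in\mathrm{CB}(\chi_\zeta)$. A diagonal subsequence $u_{k_j}$ converges at every rational point. By the common Lipschitz bound, it converges uniformly on compact sets to a bounded continuous function $\bar x$.

Since $2^{k_j}\ge j$, this $\bar x$ satisfies Definition 2 with $t_j=s_{k_j}$. Thus $\bar x(0)\in\Omega$ by WO, and $\delta\le\|u_{k_j}(0)-\bar x(0)\|\to0$, a contradiction. $\square$

*Proof of Theorem 1.* Given $r,\varepsilon>0$, choose in turn

- $T_b,M$ from UGUB for $r$;
- $T,\delta,\alpha$ from Assumption 1 for $(\varepsilon,M)$;
- $n$ from Lemma 1 for $(M,\delta)$.

We claim that UGA holds with the time $T_b+T+\alpha(n)$. Let $(x,\lambda)\in\Phi$, $s_0\ge\mathrm{Ini}(x)$, and $\|x(s_0)\|\le r$. Then $\|x\|\le M$ on $[s_0+T_b,\infty)$.

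Suppose that $\|x(s')\|_\Omega\ge\varepsilon$ at some $s'\ge s_0+T_b+T+\alpha(n)$. Assumption 1 applies with $t=s_0-\mathrm{Ini}(x)+T_b+T$. It gives $s\ge s_0+T_b+T+2n$ satisfying (2) and $\|x(s)\|_\Omega\ge\delta$. This $s$ is $(M,n)$-quiet, contrary to the choice of $n$. $\square$

#### B. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $M>0$ bound $\|x\|$, fix $\delta>0$, and take $n$ from Lemma 1. The window $[s-n,s+n]$ is covered by $\lceil2n/T_0\rceil$ consecutive intervals of length $T_0$, so its output energy tends to zero as $s\to\infty$. Every large $s$ is therefore $(M,n)$-quiet, and $\|x(s)\|_\Omega<\delta$. $\square$

*Proof of Corollary 2.* Given $r,\varepsilon>0$, choose in turn

- $T_b,M$ from UGUB for $r$;
- $T_1,\delta$ from UULS for $(M,\varepsilon)$;
- $n$ from Lemma 1 for $(M,\delta)$;
- $T_2,E$ from Assumption 3 for $\eta=\min\{1/M,1/(4n^2)\}$;
- an integer $m\ge2nE$.

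Let $\|x(s_0)\|\le r$ and $s_1=s_0+T_b+T_1+T_2+n$. Split $[s_1,s_1+2nm]$ into $m$ intervals of length $2n$. One of them has output energy at most $E/m+2n\eta\le1/n$. Its midpoint $s$ is $(M,n)$-quiet, so $\|x(s)\|_\Omega<\delta$. By UULS, $\|x\|_\Omega<\varepsilon$ on $[s_1+2nm,\infty)$. The delay $s_1+2nm-s_0$ depends only on $r$ and $\varepsilon$. $\square$

### Proof of the Technical Lemma

#### C. Proof of Lemma 2

First let $B=0$. Then $\frac{d}{dt}\|u\|^2=-2\|A^{1/2}u\|^2$, so $\|u\|$ is nonincreasing and

$$\|u(s+H)\|^2=\|u(s)\|^2-2J,\qquad J=\int_s^{s+H}\|A^{1/2}u\|^2\,d\tau.$$

Since $\|\dot u\|\le\sqrt a\,\|A^{1/2}u\|$, the Cauchy–Schwarz inequality gives $\|u(\tau)-u(s)\|\le\sqrt{aHJ}$ on $[s,s+H]$. The triangle inequality in $L^2$ then yields

$$\sqrt\mu\,\|u(s)\|\le\Big(\int_s^{s+H}\|A(\tau)^{1/2}u(s)\|^2\,d\tau\Big)^{1/2}\le\sqrt J+\sqrt{aH}\sqrt{aHJ}=(1+aH)\sqrt J.$$

With $b=\mu/(H(1+aH)^2)$, it follows that
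$$\|u(s+H)\|^2\le(1-2bH)\|u(s)\|^2\le e^{-2bH}\|u(s)\|^2.$$
Iteration and monotonicity bound the transition matrix of $\dot u=-Au$ by $Ce^{-b(t-s)}$, where $C=e^{bH}$.

For general $B$, variation of constants shows that $\omega(t)=e^{b(t-s)}\|u(t)\|$ satisfies
$$\omega(t)\le C\|u(s)\|+C\int_s^t\|B(\tau)\|\,\omega(\tau)\,d\tau.$$
Gronwall's inequality gives the stated bound. $\square$
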